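# Minimax Regret for Bandit Linear Control with Unobserved Heterogeneous Curvatures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online control of a known linear system with bandit feedback and semi-adversarial disturbances, when the curvature of the cost changes over time. Yan, Wang and Zhao (2024) gave regret bounds that adapt to a sequence of strong convexity parameters, provided that each parameter is revealed to the learner. We determine the minimax regret for every curvature sequence and attain it without observing any curvature. Let $a_t$ be the smallest eigenvalue of the sum of the first $t$ curvature matrices of the costs in the action. Up to logarithmic factors and polynomial factors in the dimension, the minimax regret is $\max_{t\le T}\min\{t^{3/5},t^{3/4}a_t^{-1/4}\}$ for smooth convex costs and $\max_{t\le T}\min\{t^{2/3},t^{4/5}a_t^{-1/5}\}$ for Lipschitz convex costs. In particular, $\widetilde{\mathcal O}(\sqrt T)$ regret for smooth costs survives $T^{5/6}$ undisclosed rounds without curvature, and this exponent is sharp. It can also hold when no single cost is strongly convex. Our main tool is a cutting-plane procedure that either locates the best policy or certifies negative regret against it.

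## 1. Introduction

In online Linear Quadratic Regulator (LQR) control, a learner steers the system

$$\mathbf x_{t+1}=A\mathbf x_t+B\mathbf u_t+\boldsymbol\xi_t,\qquad \mathbf y_t=C\mathbf x_t+\mathbf e_t, \tag{1.1}$$

and pays $c_t(\mathbf y_t,\mathbf u_t)=\mathbf y_t^\top Q_t\mathbf y_t+\mathbf u_t^\top R_t\mathbf u_t$, or more generally a convex cost. Its performance is measured by the policy regret

$$\mathrm{Reg}_T^{\mathrm C}\triangleq\sum_{t=1}^T c_t(\mathbf y_t,\mathbf u_t)-\min_{\pi\in\Pi}\sum_{t=1}^T c_t(\mathbf y_t^\pi,\mathbf u_t^\pi).$$

We consider bandit feedback, where the value $c_t(\mathbf y_t,\mathbf u_t)$ is all that the learner sees of $c_t$.

For Lipschitz convex costs, Gradu et al. (2020) and Cassel and Koren (2020) proved $\widetilde{\mathcal O}(T^{3/4})$ regret, and the latter proved $\widetilde{\mathcal O}(T^{2/3})$ under smoothness. Mini-batching (Arora et al., 2012) a $\sqrt T$-regret algorithm for Bandit Convex Optimization (BCO) gives $\widetilde{\mathcal O}(T^{2/3})$ without smoothness. When every cost is smooth and strongly convex, $\widetilde{\mathcal O}(\sqrt T)$ is attainable (Sun et al., 2023; Suggala et al., 2024; Sun and Lu, 2024).

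Yan et al. (2024) treated the cases in between. They assume $Q_t,R_t\succeq\alpha_tI$, with $\alpha_t\ge0$ revealed after round $t$. Their Theorem 3 bounds the expected regret by

$$\widetilde{\mathcal O}\Big(\inf_{\lambda_1,\dots,\lambda_T\ge0}\Big\{T^{1/k}+\lambda_{1:T-1}+\sum_{t<T}(\alpha_{1:t}+\lambda_{0:t})^{-1/k}\Big\}\Big), \tag{1.2}$$

where $k=3$ for Lipschitz costs, $k=2$ for smooth costs, $\lambda_0$ is a fixed parameter, and $x_{i:j}=x_i+\dots+x_j$.

This guarantee has three limitations. *(i)* A learner that sees one value of $c_t$ must nevertheless be told its curvature. *(ii)* A cost that is flat in one direction is treated as flat in all directions. *(iii)* The bound is known to be tight only when it equals $\sqrt T$. We therefore ask: *what is the optimal regret for a given curvature sequence, and must the learner observe the sequence to attain it?*

**Results.** Let $p\in[1,2]$ be the smoothness order of the costs, with $p=1$ for Lipschitz and $p=2$ for smooth costs. Define

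$$\Phi_p(t,a)\triangleq\min\Big\{t^{\frac{1+p}{1+2p}},\ t^{\frac{2+2p}{2+3p}}\,a^{-\frac{p}{2+3p}}\Big\},\qquad a_t\triangleq\lambda_{\min}(R_{1:t}),$$

where the second entry of the minimum is infinite at $a=0$. Theorem 3 gives regret $\widetilde{\mathcal O}(\max_{t\le T}\Phi_p(t,a_t))$ with no information about the matrices $R_t$. The costs need not be quadratic, and they need no curvature in $\mathbf y$. Up to the factors hidden in $\widetilde{\mathcal O}$, the bound is at most (1.2) on every sequence. Theorem 4 gives a matching lower bound for every sequence $R_1,\dots,R_T$, even for learners that know it in advance. Table 1 lists special cases.

*Table 1: Regret bounds, omitting $\widetilde{\mathcal O}$. Yan et al. observe $\alpha_t$, and this work does not. Each of our entries is tight for convex costs, taking the worst placement of the $K$ flat rounds.*

| | No curvature | $\alpha_t=1$ except in $K$ rounds | $\alpha_t=t^{-\gamma}$, $\gamma\in[0,1]$ | All $R_t$ singular, $a_t\asymp t$ |
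|---|---|---|---|---|
| Lipschitz, Yan et al. | $T^{3/4}$ | $T^{2/3}+K^{3/4}$ | $T^{\min\{2/3+\gamma/3,\,3/4\}}$ | $T^{3/4}$ |
| Lipschitz, **this work** | $T^{2/3}$ | $T^{3/5}+K^{2/3}$ | $T^{\min\{3/5+\gamma/5,\,2/3\}}$ | $T^{3/5}$ |
| Smooth, Yan et al. | $T^{2/3}$ | $\sqrt T+K^{2/3}$ | $T^{\min\{1/2+\gamma/2,\,2/3\}}$ | $T^{2/3}$ |
| Smooth, **this work** | $T^{3/5}$ | $\sqrt T+K^{3/5}$ | $T^{\min\{1/2+\gamma/4,\,3/5\}}$ | $\sqrt T$ |

**Techniques.** Exploration is expensive in control because a change of policy disturbs the state. The learner can explore quickly only within a small region, so it must use past curvature to decide where that region is. We do so without estimating the curvature.

For each dyadic level $G$ we keep a convex set of policies. A policy is removed only after the learner has outperformed it by $\Omega(G)$ over some period. Theorem 1 supplies cuts that can be estimated from bandit feedback, and it implies that the set of level $G$ has squared diameter $\widetilde{\mathcal O}(G/a_t)$. Hence either the comparator is near the region being explored, or the learner has already gained enough to pay for the distance. To explore a given region, we stack logarithmically many BCO learners. Each one improves the trajectory below it through slow random excursions. The excursions are reversible in law, which cancels their first-order movement cost.

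**Organization.** Section 2 gives the setup and discusses related work. Section 3 presents the method and the upper and lower bounds. Section 4 concludes. Proofs not given in the text are in the appendices.

## 2. Preliminaries

Section 2.1 states the assumptions, and Section 2.2 reviews the work on which we build.

### 2.1. Problem Setup

The matrices $A,B,C$ and the horizon $T\ge2$ are known, and $\mathbf x_1=\mathbf 0$. In round $t$ the learner sees $\mathbf y_t\in\mathbb R^{d_{\mathbf y}}$, chooses $\mathbf u_t\in\mathbb R^{d_{\mathbf u}}$, and observes its cost. Costs and disturbances are oblivious, meaning that they do not depend on the learner's actions.

We use the disturbance-response policies of Simchowitz et al. (2020), as do Yan et al. (2024). The signal $\mathbf y_t^{\rm nat}\triangleq\mathbf y_t-\sum_{i=1}^{t-1}CA^{i-1}B\mathbf u_{t-i}$ is computable and does not depend on the actions. We set it to zero for $t\le0$. The class $\Pi$ consists of the policies

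$$\mathbf u_t(M)=\sum_{i=0}^{m-1}M^{[i]}\mathbf y^{\rm nat}_{t-i},\qquad M\in\mathcal M\triangleq\Big\{M:\sum_i\|M^{[i]}\|_{\rm op}\le R_{\mathcal M}\Big\}.$$

Its dimension is $d=md_{\mathbf u}d_{\mathbf y}$.

**Assumption 1** (Stability). The spectral radius of $A$ is less than one, and $\|\boldsymbol\xi_t\|,\|\mathbf e_t\|\le W$.

It follows that a ball $\mathcal Z$ of constant radius contains every pair $(\mathbf y_t,\mathbf u_t)$ generated by time-varying policies from $\mathcal M$.

**Assumption 2** (Disturbance). Each $\boldsymbol\xi_t$ and $\mathbf e_t$ is a deterministic vector plus a centered random vector. The random vectors are mutually independent, with covariances at least $\mathrm{Var}_{\boldsymbol\xi}I$ and $\mathrm{Var}_{\mathbf e}I$ respectively, and

$$\varsigma\triangleq\mathrm{Var}_{\mathbf e}+\mathrm{Var}_{\boldsymbol\xi}\,\lambda_{\min}(CC^\top)/(1+\|A\|_{\rm op})^2>0.$$

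**Assumption 3** (Cost). There are deterministic matrices $0\preceq R_t\preceq I$ such that $c_t(\mathbf y,\mathbf u)-\mathbf u^\top R_t\mathbf u$ is convex. On $\mathcal Z$, the cost $c_t$ takes values in $[0,C_0]$, is $L_c$-Lipschitz, and has subgradients satisfying $\|\nabla c_t(\mathbf z)-\nabla c_t(\mathbf z')\|\le\beta_c\|\mathbf z-\mathbf z'\|^{p-1}$.

For $p=1$ the last condition follows from Lipschitzness. The bound $R_t\preceq I$ is a normalization. The quadratic costs of Yan et al. satisfy Assumption 3 with $a_t\ge\alpha_{1:t}$. The learner knows $p,W,C_0,L_c,\beta_c$, but neither $R_t$ nor $\varsigma$.

**Notations.** $\mathbb B$ is the Euclidean unit ball of $\mathbb R^d$. The symbol $\widetilde{\mathcal O}$ hides polynomials in $d$ and $\log T$, and constants determined by the system, $R_{\mathcal M}$ and the assumptions. It hides no dependence on $R_1,\dots,R_T$. We will use the elementary bounds

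$$\tfrac12\Phi_p(t,a)\le\Phi_p(t,1+a)\le\Phi_p(t,a),\quad \Phi_p(t,a/c)\le c\,\Phi_p(t,a)\ \ (c\ge1),\quad \Phi_p(T,T)\ge\sqrt T. \tag{2.1}$$

### 2.2. Heterogeneous Curvature and Cutting Planes

Bartlett et al. (2007) adapted to revealed curvatures under full information, and Charikar et al. (2026) study upper and lower bounds in terms of cumulative curvature in that setting. Luo et al. (2022) treated revealed curvatures in BCO, and Yan et al. (2024) carried their method to control. Without memory, $\widetilde{\mathcal O}(\sqrt T)$ regret requires no curvature (Bubeck et al., 2017; Fokkema et al., 2024; Bakhtiari et al., 2026). We use the algorithm of Fokkema et al. as a black box.

Several of our ingredients have precedents. Agarwal et al. (2011) and Lattimore and György (2021) use ellipsoid methods for stochastic convex bandits. Hazan and Li (2016) and Bubeck et al. (2017) exploit negative regret against discarded points to justify restarts. We spend that negative regret on movement. Isolated random update times appear in Cassel and Koren (2020), and stacking learners by convex combinations is the idea of online boosting (Agarwal et al., 2020). Our lower bound uses the multi-scale random walk of Dekel et al. (2014) and a bounded perturbation of a quadratic, as in Shamir (2013).

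Suggala et al. (2024) prove a $\widetilde\Omega(T^{2/3})$ lower bound for smooth losses with memory. Their adversary adapts to the learner's past decisions, so that bound does not apply here.

## 3. Our Method

Section 3.1 reduces control to BCO with memory. Section 3.2 solves that problem for unobserved curvatures. Section 3.3 returns to control and shows that the result is optimal.

### 3.1. Reduction to BCO with Memory

For a sequence $(w_t)$, write $\vec w_t=(w_t,\dots,w_{t-H})$ for its window at time $t$. We identify a point with the constant window. For windows, $\|U-V\|_\infty\triangleq\max_i\|U_i-V_i\|$.

**Definition 1** (BCO with memory). *The domain is a compact convex set $\mathcal W$ with $\frac1{2\sqrt d}\mathbb B\subseteq\mathcal W\subseteq\frac12\mathbb B$. Convex losses $f_t:\mathcal W^{H+1}\to[0,1]$ are fixed in advance. For a known $\beta\ge1$, their subgradients satisfy*

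$$\sum_{i=0}^H\|\nabla_if_t(U)-\nabla_if_t(V)\|\le\beta\|U-V\|_\infty^{p-1}. \tag{3.1}$$

*For unknown matrices $S_t\succeq0$, the function $w\mapsto f_t(w)-w^\top S_tw$ is convex on $\mathcal W$. The learner plays $w_t\in\mathcal W$ and observes $Y_t=\mathbb 1\{\upsilon_t\le f_t(\vec w_t)\}$, where the $\upsilon_t$ are independent and uniform on $[0,1]$. Its regret is $\mathrm{Reg}^{\rm M}_T=\sum_t(f_t(\vec w_t)-f_t(w^\star))$, where $w^\star$ is a best fixed point.*

One-bit feedback lets us remove the truncation error by a coupling, so the reduced problem remains oblivious.

**Lemma 1.** *Fix the disturbances, and suppose Assumptions 1 and 3 hold. There is an instance of Definition 1 with $H,\beta=\widetilde{\mathcal O}(1)$ such that any algorithm for it yields a controller with $\mathbb E[\mathrm{Reg}_T^{\rm C}]\le C_0\,\mathbb E[\mathrm{Reg}_T^{\rm M}]+\mathcal O(1)$. Moreover,*

$$s_t\triangleq\min_{\|M\|_{\rm F}=1}\sum_{\tau\le t}\mathbf u_\tau(M)^\top R_\tau\mathbf u_\tau(M)\le\widetilde{\mathcal O}\big(\lambda_{\min}(S_{1:t})\big).$$

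The proof is in Appendix B. From now on $\widetilde{\mathcal O}$ also hides polynomials in $H$ and $\beta$.

### 3.2. Unobserved Curvature with Memory

The algorithm runs in epochs. Section 3.2.1 describes one epoch. Section 3.2.2 explains how the parameters of the epochs are chosen and states the guarantee.

#### 3.2.1. Playing One Epoch

Put $J=\lceil8\ln T\rceil$ and $b_0=4(J+5)\beta(H+1)^4$. An epoch has a *center* $\bar w\in\mathcal W$ and three powers of two $b\le r\le n$, with $r^2=nb$ and $b\ge b_0$. It lasts at most $n$ rounds, moves on the time scale $b$, and aims for regret $\widetilde{\mathcal O}(r)$. Its rounds after the first $H$ are called *live*.

**Excursions.** There are $J+1$ independent layers. Each layer draws independent $\mathrm{Bern}(1/(18b))$ bits indexed by the integers. A time $s$ is a *site* if its bit is one and every other bit at distance less than $9b$ is zero. A site $s$ *covers* the times in $[s,s+9b)$, and these intervals are disjoint within a layer. For layer $j$, let

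$$\theta^j_t=\sum_{\text{sites }s}\varphi(t-s),\qquad\varphi(x)=\max\{0,\min\{1,\,x/b,\,8-x/b\}\}.$$

Since $H\le b$, only the site covering $t$ can contribute to the window $\vec\theta^{\,j}_t$. Let $\vartheta=b\Pr(s\text{ is a site})=\frac1{18}(1-\frac1{18b})^{18b-2}$, which lies in $[\frac1{50},\frac1{18}]$. Then

$$\bar\theta\triangleq\mathbb E\theta_t^j=7\vartheta,\qquad q\triangleq\Pr(\text{layer }j\text{ does not cover }t)=1-9\vartheta,\qquad(1-\bar\theta)^2\le q. \tag{3.2}$$

**Penalties.** Let $\psi(U)=\sum_{i=0}^H\|U_i-\bar w\|^p$ and $\kappa=2(H+1)\beta(H/b)^p$. For $0\le j\le J$, define

$$\mu_j=\frac{(J+1-j)\kappa}{1-\bar\theta},\qquad\mu_*=\mu_0+\frac\kappa{\bar\theta},\qquad g_t^j=f_t+\mu_j\psi,\qquad h_t=f_t+\mu_*\psi.$$

The choice of $b_0$ gives $(H+1)\mu_*\le b_0b^{-p}\le1$. Thus $g^j_t$ and $h_t$ take values in $[0,2]$.

> **Algorithm 1: One epoch**
>
> 1. Divide time into *cells* of length $9b$, so that a cell has at most one site per layer. For each $j\in[J]$, start six copies of the BCO algorithm of Lemma 4.
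> 2. For $j\in[J]$, let $z_k^j$ be the pending query of copy $(j,k\bmod6)$ when cell $k$ begins. For cells before the epoch, use its initial query.
> 3. Set $w_t^0=\bar w$. If a site of layer $j\le J$ in cell $k$ covers $t$, set $w_t^j=(1-\theta_t^j)w_t^{j-1}+\theta_t^jz_k^j$. Otherwise set $w_t^j=w_t^{j-1}$.
> 4. Each cell independently draws either a *probe* $z\in\mathcal W$ or nothing, with the law given in Section 3.2.2. If $t$ is covered by a site of layer $J+1$ whose cell has a probe $z$, play $w_t=(1-\theta_t^{J+1})w_t^J+\theta_t^{J+1}z$. Otherwise play $w_t=w_t^J$.
> 5. For each $j\in[J]$ and cell $k$, draw $\tau$ uniformly from cells $k$ and $k+1$. Call $(j,k)$ *observed* if $\tau$ is live, a site of layer $j$ in cell $k$ covers $\tau$, and no higher layer covers $\tau$. In that case send $\frac12(Y_\tau+\mu_j\psi(\vec w^{\,j}_\tau))$ to copy $(j,k\bmod6)$. Otherwise its query stays pending.

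At an observation, $\vec w_\tau=\vec w^{\,j}_\tau$. For a set $I$ of live rounds, define the learner's *advantage* over $w$ by

$$F_I(w)\triangleq\sum_{t\in I}\big(h_t(w)-g_t^J(\vec w_t^{\,J})\big),$$

where each round uses the parameters of its own epoch. Writing $S_I=\sum_{t\in I}S_t$, the function $F_I(w)-w^\top S_Iw$ is convex.

#### 3.2.2. Locating the Comparator

We will show that $F_I(w^\star)\ge-\widetilde{\mathcal O}(r)$ in each epoch. However, $h_t$ charges the comparator up to $b_0b^{-p}\|w^\star-\bar w\|^p$ per round. A small $b$, and hence a small $r$, is affordable only with a good center. The next theorem provides the cuts that find one.

Let $\omega$ be uniform on $\mathbb B$ and $\zeta$ uniform on the unit sphere. Let $\eta$ equal $\omega$ or $\zeta$ with probability $1/2$ each. For $v\in\mathcal V\triangleq\{\pm e_1,\dots,\pm e_d\}$, define a kernel that is affine in $x$:

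$$K_v(\eta,x)=\begin{cases}2d\,(1+v^\top\eta)(x^\top\eta-1),&\|\eta\|=1,\\ 2(d+1)(1+v^\top\eta)-2v^\top(x-\eta),&\|\eta\|<1.\end{cases}$$

**Theorem 1** (Key Technical Result). *Let $F$ be convex on a convex set whose interior contains $\mathbb B$, and let $\ell_v[F](x)=\mathbb E[K_v(\eta,x)F(\eta)]$. Then $\ell_v[1]=1$, each $\ell_v[F]$ is an affine minorant of $F$, and*

$$\frac1{2d}\sum_{v\in\mathcal V}\ell_v[F]\big((d+1)v\big)=\mathbb EF(\zeta)\ \ge\ \mathbb EF(\eta)\ \ge\ F(0).$$

*Proof.* As in Flaxman et al. (2005), we use the divergence theorem: $\mathbb E\operatorname{div}X(\omega)=d\,\mathbb E[\zeta^\top X(\zeta)]$ for Lipschitz fields $X$. Taking $X(\omega)=(1+v^\top\omega)F(\omega)(x-\omega)$ and rearranging gives

$$\ell_v[F](x)=\mathbb E\Big[(1+v^\top\omega)\big(F(\omega)+\nabla F(\omega)^\top(x-\omega)\big)\Big].$$

The weight $1+v^\top\omega$ is nonnegative with mean one. So $\ell_v[F]$ is an average of tangent planes of $F$, which proves the first two claims.

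Now set $x=(d+1)v$ and average over $v$. The average of $v$ is zero and that of $vv^\top$ is $I/d$. The result is

$$\mathbb E[F(\omega)-\omega^\top\nabla F(\omega)]+\tfrac{d+1}d\,\mathbb E[\omega^\top\nabla F(\omega)]=\tfrac1d\,\mathbb E\operatorname{div}(F(\omega)\omega)=\mathbb EF(\zeta).$$

The two inequalities hold because $s\mapsto\mathbb EF(s\zeta)$ is even and convex. □

When $F$ is the advantage, $\mathbb EF(\zeta)$ bounds the price of probing, and it grows with curvature. By Theorem 1, whenever it is large for any reason, there is a cut that passes near the origin.

**Levels.** The *levels* are the powers of two $G\in[1,8T]$. Set

$$N=\big\lceil(\log_2T+4)(16d^2\ln(2dT)+2)\big\rceil,\qquad\rho=2d(d+1),$$

and let $\Lambda$ be the least power of two with $\Lambda\ge8NC_*$, where $C_*$ is given by Lemma 2 below. A level is *active* if $G\ge\Lambda r$.

Level $G$ keeps a convex set $P_G$ inside an ellipsoid $E_G=o_G+\rho D_G\mathbb B$. We *round* the level as follows. While some point $o_G+(d+1)D_Gv$ with $v\in\mathcal V$ lies outside $P_G$, shrink $E_G$ by Lemma 5. If the volume of $E_G$ falls below that of $\frac1{2\sqrt d\,T}\mathbb B$, set $P_G=\emptyset$ and stop.

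After rounding, a nonempty $P_G$ contains the convex hull of these $2d$ points, and so contains $o_G+D_G\mathbb B$ in its interior. Put $\delta_G=\min\{1,\operatorname{diam}E_G\}$, or $\delta_G=0$ if $P_G$ is empty. Since $\|D_G\|_{\rm op}\le\sqrt d\max_i\|D_Ge_i\|$,

$$\operatorname{diam}P_G\le\delta_G\le2d^{3/2}\operatorname{diam}P_G. \tag{3.3}$$

**Probes.** The *probed* levels are the active ones with $P_G\neq\emptyset$. A cell chooses such a level with probability $\pi_G=\Lambda r/(2G)$, and then uses the probe $z=o_G+D_G\eta$ with a fresh $\eta$. These probabilities sum to at most one. If the cell has a site $s$ in layer $J+1$, the live rounds in $[s+2b,s+7b)$ *expose* the probe. In those rounds $\vec w_t=z$. We estimate $\ell_v[F_I(o_G+D_G\,\cdot)]$ by

$$\widehat\ell^{\,G}_{v,I}(x)=\sum_{t\in I}\bigg[\frac{\mathbb 1\{t\text{ exposes a probe }z\text{ of level }G\}}{5\vartheta\pi_G}\big(Y_t+\mu_*\psi(z)\big)K_v(\eta,x)-\frac{\mathbb 1\{\text{layer }J+1\text{ does not cover }t\}}q\big(Y_t+\mu_J\psi(\vec w^{\,J}_t)\big)\bigg].$$

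The current *phase* of a level is the set of live rounds since its last cut, or since round one if it has not been cut.

> **Algorithm 2: BCO with memory and unobserved curvatures**
>
> Set $P_G=\mathcal W$ and $E_G=\mathbb B$, and round every level. Let $r$ be the least power of two with $r\ge b_0\sqrt{2T}$. To run an epoch starting in round $t_0$:
>
> 1. Let $\bar t=2^{\lceil\log_2t_0\rceil}$. With $n=\max\{r,\bar t\}$ and $b=r^2/n$, double $r$ until
> $$n\,b_0b^{-p}\delta_G^p\le G/(4N)\quad\text{for every active level }G. \tag{3.4}$$
> If $\Lambda r>T$, play arbitrarily until the end.
> 2. Find the smallest active $G_0$ with $\bigcap_{G\ge G_0}P_G\ne\emptyset$ and take $\bar w$ in this intersection. If there is none, take any $\bar w\in\mathcal W$.
> 3. Run Algorithm 1 with fresh randomness. After each round, check each probed level $G$, with current phase $I$. If $\widehat\ell^{\,G}_{v,I}((d+1)v)>G$ for some $v$, *cut* the level: remove from $P_G$ all points $o_G+D_Gx$ with $\widehat\ell^{\,G}_{v,I}(x)>G$, and round it.
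> 4. End the epoch after any round with a cut, or after round $\min\{\bar t,T\}$.

Every cut forces an application of Lemma 5, so each level is cut at most $16d^2\ln(2dT)+1$ times. There are therefore at most $N$ epochs. The next lemma describes each of them.

**Lemma 2.** *There is $C_*=\widetilde{\mathcal O}(1)$, at least one and independent of $\Lambda$, such that the following holds with probability at least $1-1/T$. For every epoch, every initial segment $I$ of its live rounds, and every probed level $G$:*

*(a) $F_I(w^\star)\ge-C_*r$ and $F_I(o_G)\ge-C_*r$;*

*(b) $|\widehat\ell^{\,G}_{v,I}(x)-\ell_v[F_I(o_G+D_G\,\cdot)](x)|\le C_*G/\Lambda$ for all $v\in\mathcal V$ and $\|x\|\le\rho$;*

*(c) $\sum_{t\in I}\big(f_t(\vec w_t)-g_t^J(\vec w_t^{\,J})\big)\le C_*r+\sum_{G'\text{ probed}}\bar\theta\pi_{G'}\,\mathbb E_\zeta F_I(o_{G'}+D_{G'}\zeta)$.*

Together with Theorem 1, this shows that cuts are justified, that probes are cheap, and that curvature shrinks the sets.

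**Lemma 3.** *On the event of Lemma 2:*

*(i) if $w^\star$ is removed from $P_G$, then $F_I(w^\star)\ge G/2$ for some completed phase $I$ of level $G$;*

*(ii) $\mathbb E_\zeta F_I(o_G+D_G\zeta)\le2G$ for the live rounds $I$ of each epoch in which $G$ is probed;*

*(iii) when an epoch starts in round $t+1$, every active level satisfies $\lambda_{\min}(S_{1:t})\,\delta_G^2\le\widetilde{\mathcal O}(G)$.*

**Theorem 2.** *With probability at least $1-1/T$, Algorithm 2 guarantees*

$$\mathrm{Reg}_T^{\rm M}\le\widetilde{\mathcal O}\Big(\sqrt T+\max_{t\le T}\Phi_p\big(t,\lambda_{\min}(S_{1:t})\big)\Big).$$

Lemmas 2 and 3 and Theorem 2 are proved in Appendix C.

**Remark 1.** The matrices $S_t$ appear only in the analysis. The algorithm is proper, since every $w_t$ lies in $\mathcal W$. Apart from sampling and arithmetic, it makes polynomially many BCO calls, ellipsoid updates and convex feasibility computations. ◁

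### 3.3. Back to Bandit LQR Control

Our controller runs Algorithm 2 through the reduction of Lemma 1.

**Theorem 3.** *Under Assumptions 1–3, the controller guarantees*

$$\mathbb E[\mathrm{Reg}_T^{\rm C}]\le\widetilde{\mathcal O}\Big(\max_{t\le T}\Phi_p(t,a_t)\Big),\qquad a_t=\lambda_{\min}(R_{1:t}).$$

*Without Assumption 2, it guarantees $\widetilde{\mathcal O}(\sqrt T+\max_{t\le T}\Phi_p(t,s_t))$ for every fixed disturbance sequence, with $s_t$ as in Lemma 1.*

The first bound cannot be improved for any curvature sequence.

**Theorem 4.** *Fix $p\in[1,2]$, $m\ge1$, $R_{\mathcal M}\ge1$, and any matrices $0\preceq R_1,\dots,R_T\preceq I$. There is a system with $A=0$, $\|B\|_{\rm op}=\|C\|_{\rm op}=1$, $d_{\mathbf y}=3$, and i.i.d. disturbances with $W=\sqrt3$ and $\varsigma=1$, with the following property. For every learner there are deterministic costs satisfying Assumption 3, with constants depending only on $R_{\mathcal M}$, such that*

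$$\mathbb E[\mathrm{Reg}_T^{\rm C}]\ge\frac c{\log^2T}\max_{t\le T}\Phi_p(t,a_t),$$

*where $c>0$ is universal. The learner may know $R_1,\dots,R_T$ and choose arbitrary actions. Moreover, $c_t-\mathbf u^\top R_t\mathbf u-\lambda_{\min}(R_t)\|\mathbf y\|^2$ is convex.*

By the last sentence, taking $R_t=\alpha_tI$ covers costs that are curved in both arguments, as in Yan et al. (2024). Appendix D proves both theorems, the comparison with (1.2), and the corollaries below, which are all under Assumptions 1–3.

① **Corrupted Curvature.** For smooth costs, Yan et al. retain $\widetilde{\mathcal O}(\sqrt T)$ regret under $T^{3/4}$ disclosed flat rounds. The correct threshold is $T^{5/6}$, and the rounds need not be disclosed.

**Corollary 1.** *If $R_t\succeq\alpha I$ in all but $K$ rounds, the regret is $\widetilde{\mathcal O}(K^{3/5}+\alpha^{-1/4}\sqrt T)$ for smooth costs and $\widetilde{\mathcal O}(K^{2/3}+\alpha^{-1/5}T^{3/5})$ for Lipschitz costs. Neither exponent of $K$ can be reduced.*

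② **Decaying Curvature.** For smooth costs, decay raises the exponent half as fast as it does in (1.2).

**Corollary 2.** *If $R_t=t^{-\gamma}I$ with $\gamma\in[0,1]$, the minimax regret is $\widetilde\Theta(T^{\min\{1/2+\gamma/4,\,3/5\}})$ for smooth costs and $\widetilde\Theta(T^{\min\{3/5+\gamma/5,\,2/3\}})$ for Lipschitz costs.*

③ **Singular Curvature.** If each round penalizes one of several actuators, then $\alpha_t=0$ throughout and (1.2) gains nothing from the curvature.

**Corollary 3.** *If $R_t$ cycles through the $d_{\mathbf u}$ coordinate projections, the regret is $\widetilde{\mathcal O}(\sqrt T)$ for smooth costs and $\widetilde{\mathcal O}(T^{3/5})$ for Lipschitz costs.*

**Remark 2.** For smooth costs with constant curvature, $\sqrt T$ regret does not need Assumption 2 (Suggala et al., 2024; Sun and Lu, 2024). For heterogeneous curvature it does. Let $R_t=I$ in the first half of the horizon and $R_t=0$ afterwards, so that Theorem 3 gives $\widetilde{\mathcal O}(\sqrt T)$. An unrestricted adversary can use zero disturbances and the cost $\|\mathbf y\|^2+\|\mathbf u\|^2$ in the first half, where every policy pays zero. It then plays the instance of Theorem 4 with no curvature and forces regret $\widetilde\Omega(T^{3/5})$. ◁

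## 4. Conclusion and Future Directions

We determined the minimax regret of bandit linear control with convex costs for every curvature sequence. It depends on the sequence only through the smallest eigenvalues of its partial sums. Knowing the sequence in advance does not improve the rate.

Our results have two limitations. The polynomial dependence on $d$ is large, and we have not optimized it. Also, the upper bound covers quadratic costs, but the hard costs in Theorem 4 are not quadratic, so we make no claim of optimality within that subclass.

## A. Background Results

"With high probability" means that the failure probability is at most a prescribed inverse polynomial in $dT$.

**Lemma 4** (Fokkema et al., 2024, Theorem 1). *Let $k$ convex losses from a convex body in $\mathbb R^d$ to $[0,1]$ be fixed in advance. Suppose each is observed at the queried point with conditionally centered noise $\varepsilon$ satisfying $\mathbb E\exp(\varepsilon^2)\le2$ conditionally. There is an algorithm, querying inside the body, whose regret is at most $d^{3.5}\sqrt k\,\mathrm{polylog}(k,d,1/\delta)$ with probability at least $1-\delta$.*

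We run this algorithm on blocks of doubling length. With high probability, its regret after $k$ queries is then $\widetilde{\mathcal O}(\sqrt k)$ for all $k\le T$ simultaneously. To see this for an incomplete block, pad the block with zero losses, and take a union bound over $k$.

**Lemma 5** (Shallow cuts; Grötschel et al., 1988, Section 3.3). *Let $P$ be a closed convex subset of an ellipsoid $E$ with center $o$. If some point of $o+\frac1{2d}(E-o)$ is outside $P$, then $P$ lies in an ellipsoid of volume at most $e^{-1/(16d)}\operatorname{vol}E$.*

Explicitly, in suitable coordinates $P\subseteq\mathbb B\cap\{x_1\le\frac1{2d}\}$. The new ellipsoid has center $-\frac{e_1}{2d+2}$, first semi-axis $\frac{2d+1}{2d+2}$, and other semi-axes $\sqrt{(d^2-1/4)/(d^2-1)}$.

**Lemma 6.** *Let $r^2=nb$, $\pi\in(0,1]$, and let $(\mathcal F_k)$ be a filtration. Consider $\mathcal O(n/b)$ variables $X_k$, where $X_k$ is $\mathcal F_{k+2}$-measurable, $|X_k|\le cb/\pi$, and $\mathbb E[X_k^2\mid\mathcal F_{k-3}]\le c^2b^2/\pi$. With high probability,*

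$$\Big|\sum_k\big(X_k-\mathbb E[X_k\mid\mathcal F_{k-3}]\big)\Big|\le\widetilde{\mathcal O}\big(c\,(r/\sqrt\pi+b/\pi)\big).$$

*Proof.* In each residue class of $k$ modulo 5, the summands are martingale differences. Apply the inequality of Freedman (1975) to each class. □

## B. Omitted Details of Section 3.1

*Proof of Lemma 1.* The set $\mathcal M$ contains the Frobenius ball of radius $R_{\mathcal M}/\sqrt m$ and lies in the one of radius $R_{\mathcal M}\sqrt{d/m}$. Let $\mathcal W=\mathcal M/(2R_{\mathcal M}\sqrt{d/m})$, and let $M_t$ be the policy corresponding to $w_t$. Define

$$f_t(\vec w_t)=\frac1{C_0}\,c_t\Big(\mathbf y_t^{\rm nat}+\sum_{i=1}^HCA^{i-1}B\,\mathbf u_{t-i}(M_{t-i}),\ \mathbf u_t(M_t)\Big).$$

The argument of $c_t$ lies in $\mathcal Z$, because it results from using the zero policy before round $t-H$. It is affine in $\vec w_t$. So $f_t$ is convex, and the chain rule gives (3.1) with $\beta=\widetilde{\mathcal O}(1)$. By Assumption 3 we may take $w^\top S_tw=\mathbf u_t(M)^\top R_t\mathbf u_t(M)/C_0$, which gives the bound on $s_t$.

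By stability and Lipschitzness, some $H=\widetilde{\mathcal O}(1)$ ensures $|c_t(\mathbf y_t,\mathbf u_t)/C_0-f_t(\vec w_t)|\le T^{-2}$ for all policy sequences, including constant ones. The controller plays $\mathbf u_t(M_t)$ and returns the bit $\mathbb 1\{\upsilon_t\le c_t(\mathbf y_t,\mathbf u_t)/C_0\}$. Couple it with the process of Definition 1 by using the same randomness. The two runs differ with probability at most $1/T$. When they agree, their normalized regrets differ by at most $2/T$. □

## C. Omitted Proofs of Section 3.2

### C.1. The Cost of an Excursion

**Lemma 7.** *Fix windows $U,V$, a layer $j$ and a time $t$. Let $X_i=(1-\theta^j_{t-i})U_i+\theta^j_{t-i}V_i$. Then*

$$\mathbb Ef_t(X)\le(1-\bar\theta)f_t(U)+\bar\theta f_t(V)+\kappa\big(\psi(U)+\psi(V)\big),\qquad\mathbb E\psi(X)\le(1-\bar\theta)\psi(U)+\bar\theta\psi(V).$$

*Proof.* The second inequality follows from convexity of each summand of $\psi$. For the first, write $\theta_i$ for $\theta^j_{t-i}$, and put $Z(s)=(1-s)U+sV$ and $\epsilon=(H/b)\|U-V\|_\infty$. Since $|\theta_i-\theta_0|\le H/b$, convexity and (3.1) give

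$$f_t(X)\le f_t(Z(\theta_0))+\langle\nabla f_t(X),X-Z(\theta_0)\rangle\le f_t(Z(\theta_0))+\sum_{i=1}^H(\theta_i-\theta_0)\phi_i(\theta_0)+\beta\epsilon^p,$$

where $\phi_i(s)=\langle\nabla_if_t(Z(s)),V_i-U_i\rangle$.

The law of the sites is invariant under reflections of the integers, and $\varphi(x)=\varphi(8b-x)$. Hence $(\theta_0,\theta_i)$ and $(\theta_i,\theta_0)$ have the same law. It follows that

$$\mathbb E[(\theta_i-\theta_0)\phi_i(\theta_0)]=\tfrac12\mathbb E\big[(\theta_i-\theta_0)(\phi_i(\theta_0)-\phi_i(\theta_i))\big]\le\tfrac12\beta\epsilon^p.$$

Finally, $\mathbb Ef_t(Z(\theta_0))\le(1-\bar\theta)f_t(U)+\bar\theta f_t(V)$ and $\|U-V\|_\infty^p\le2(\psi(U)+\psi(V))$. □

### C.2. Proof of Lemma 2

Condition on the history before an epoch. This fixes its parameters and all $o_G,D_G$. Let the epoch run until $\min\{\bar t,T\}$, ignoring cuts, so that the real epoch is an initial segment of this run. It suffices to prove each claim with high probability for a fixed initial segment $I$, and then take a union bound.

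**Independence.** Attach each bit and each $\upsilon_t$ to the cell containing its time. Attach each probe and sampling time $\tau$ to the cell that drew it. Let $\mathcal F_k$ be generated by the random seeds of all BCO copies and the variables attached to cells up to $k$.

The query $z_k^j$ uses feedback only from pairs $(j,k')$ with $k'\le k-6$. That feedback is determined by variables attached to cells up to $k'+2$ and by queries with index at most $k'+1$. By induction, $z_k^j$ is $\mathcal F_{k-4}$-measurable.

Now let $t$ lie in cell $k$ or $k+1$. Its windows involve only sites in cells $k-1,k,k+1$. The queries of these sites are $\mathcal F_{k-3}$-measurable. The sites themselves depend on bits in cells $k-2,\dots,k+2$, which are independent of $\mathcal F_{k-3}$. Therefore:

$(\ast)$ *Given $\mathcal F_{k-3}$ and the bits of layers $1,\dots,j$, the windows $\vec w_t^{\,0},\dots,\vec w_t^{\,j}$ are determined. The sites of higher layers in cells $k-1,k,k+1$, and the probes and sampling times of these cells, keep their unconditional joint law.*

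**Part (a).** Fix $w\in\mathcal W$ and $j\in[J]$. Let $\vec v_t$ be the window obtained from $\vec w_t^{\,j}$ by replacing the query of layer $j$ with $w$. Put $q_j=q^{J+1-j}$. We first show that

$$\sum_{t\in I}\big(g_t^j(\vec w_t^{\,j})-g_t^j(\vec v_t)\big)\le\widetilde{\mathcal O}(r/\sqrt{q_j}). \tag{C.1}$$

If $b/q_j>n$, this is trivial, since the sum is at most $2n\le2r/\sqrt{q_j}$. So assume $b/q_j\le n$, which gives $b/q_j\le r/\sqrt{q_j}\le n$.

Let $\Delta_{k,t}$ be the summand in (C.1) if $t\in I$ is covered by a site of layer $j$ in cell $k$, and zero otherwise. The left side of (C.1) equals $\sum_{k,t}\Delta_{k,t}$. Let $O_k$ indicate that $(j,k)$ is observed, and let $\tau_k$ be its sampling time. By $(\ast)$,

$$\sum_t\Delta_{k,t}-\frac{18b}{q_j}O_k\Delta_{k,\tau_k}$$

has mean zero given $\mathcal F_{k-3}$, and $\mathbb E[O_k\mid\mathcal F_{k-3}]\le q_j$. Apply Lemma 6 with $\pi=q_j$ to these variables and to $bO_k/q_j$. We obtain

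$$\sum_{k,t}\Delta_{k,t}\le\frac{18b}{q_j}\sum_kO_k\Delta_{k,\tau_k}+\widetilde{\mathcal O}(r/\sqrt{q_j}),\qquad\sum_kO_k\le\widetilde{\mathcal O}(q_jn/b).$$

The sum $\sum_kO_k\Delta_{k,\tau_k}$ is twice the total regret against $w$ of the six copies in layer $j$, each over an initial segment of its queries. Their losses are the convex functions

$$z\mapsto\tfrac12g^j_\tau\Big(\big((1-\theta^j_{\tau-i})w^{j-1}_{\tau-i}+\theta^j_{\tau-i}z\big)_{i=0}^H\Big)\in[0,1].$$

To apply Lemma 4, condition on all bits and sampling times, on the seeds of the lower layers, and on $\upsilon_\tau$ at the observations of the lower layers. This fixes the sequence $w^{j-1}$, and hence the losses. Distinct observed pairs use distinct rounds. So the feedback noise in layer $j$ remains conditionally centered, and it is at most $1/2$ in absolute value. Lemma 4 gives $\sum_kO_k\Delta_{k,\tau_k}\le\widetilde{\mathcal O}(\sqrt{q_jn/b})$, which proves (C.1).

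Next, for $t$ in cell $k$, condition on $\mathcal F_{k-3}$ and the bits of the layers below $j$. By $(\ast)$, Lemma 7, and the relations $\mu_{j-1}=\mu_j+\kappa/(1-\bar\theta)$ and $\mu_*\ge\mu_j+\kappa/\bar\theta$, the variable

$$g_t^j(\vec v_t)-(1-\bar\theta)g_t^{j-1}(\vec w_t^{\,j-1})-\bar\theta h_t(w)$$

has nonpositive conditional mean. By Lemma 6 with $\pi=1$, its sum over $I$ is at most $\widetilde{\mathcal O}(r)$. Put $\mathcal R_j=\sum_{t\in I}(g_t^j(\vec w_t^{\,j})-h_t(w))$. Adding (C.1) gives

$$\mathcal R_j\le(1-\bar\theta)\mathcal R_{j-1}+\widetilde{\mathcal O}(r/\sqrt{q_j}).$$

By (3.2), $(1-\bar\theta)^{J-j}/\sqrt{q_j}\le q^{-1/2}\le\sqrt2$. Also $\mathcal R_0\le2T$ and $(1-\bar\theta)^J\le1/T$. Unrolling the recursion gives $-F_I(w)=\mathcal R_J\le\widetilde{\mathcal O}(r)$. We use this for $w^\star$ and each $o_G$.

**Part (b).** A live round exposes a probe of level $G$ with probability $5\vartheta\pi_G$. It is uncovered in layer $J+1$ with probability $q$, and then $\vec w_t=\vec w_t^{\,J}$. Under the conditioning in $(\ast)$ with $j=J$, the $t$-th summand of the estimator therefore has mean

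$$\ell_v[h_t(o_G+D_G\,\cdot)](x)-g_t^J(\vec w_t^{\,J})=\ell_v[F_{\{t\}}(o_G+D_G\,\cdot)](x).$$

Consider one of the $d+1$ coefficients of the estimation error, summed over cell $k$. It is always $\mathcal O(db/\pi_G)$. It is $\mathcal O(db)$ unless cell $k-1$ or $k$ chose level $G$, which has probability at most $2\pi_G$. Lemma 6 and $b\le r$ bound its total by $\widetilde{\mathcal O}(r/\pi_G)=\widetilde{\mathcal O}(G/\Lambda)$. Passing to all $\|x\|\le\rho$ costs a factor $1+\rho\sqrt d$.

**Part (c).** Condition as in (b), for $t$ in cell $k$. Consider the draw made by the cell whose site in layer $J+1$ covers $t$, or by cell $k$ if there is no such site. This draw is independent of $\vec\theta_t^{\,J+1}$. If it is empty, then $f_t(\vec w_t)\le g_t^J(\vec w_t^{\,J})$. If it is a probe $z$, Lemma 7 and $\mu_J=\kappa/(1-\bar\theta)$ bound the conditional mean of $f_t(\vec w_t)$ by

$$(1-\bar\theta)g_t^J(\vec w_t^{\,J})+\bar\theta h_t(z)=g_t^J(\vec w_t^{\,J})+\bar\theta F_{\{t\}}(z).$$

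Average over the draw, replace $\eta$ with $\zeta$ using Theorem 1, and apply Lemma 6 with $\pi=1$. No hidden factor in this proof depends on $\Lambda$. □

### C.3. Proof of Lemma 3

Fix an active level $G$. Since $r$ never decreases, every epoch so far has $C_*r\le C_*G/\Lambda\le G/(8N)$. A phase meets at most $N$ epochs, and $o_G,D_G$ are constant during it. By Lemma 2(b), the estimation error during a phase is thus at most $G/8$ on $E_G$. Note also that $G\ge16$.

**Part (i).** Suppose a point $w$ is removed by the cut that ends a phase $I$. Since $\ell_v$ is a minorant, $F_I(w)\ge7G/8$. This settles the case where a cut removes $w^\star$.

Otherwise $P_G$ was emptied by the volume test. Just before that, it had smaller volume than $w^\star+(\mathcal W-w^\star)/T$, which is a subset of $\mathcal W$. So some point $w$ of this subset was removed by a cut, at the end of some phase $I$. Each $h_t$ is convex with values in $[0,2]$, so $h_t(w)\le h_t(w^\star)+2/T$. Hence $F_I(w^\star)\ge7G/8-2\ge G/2$.

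**Part (ii).** Let $I$ be an initial segment of a phase. Before the last round of $I$, all $2d$ values $\widehat\ell_v((d+1)v)$ were at most $G$. The last round changes the advantage by at most 2. Theorem 1 gives

$$\mathbb E_\zeta F_I(o_G+D_G\zeta)\le9G/8+2\le3G/2. \tag{C.2}$$

By Theorem 1 and Lemma 2(a), each epoch contributes at least $-G/(8N)$ to the left side. So no epoch contributes more than $2G$.

**Part (iii).** Assume $P_G\ne\emptyset$. The phases of level $G$ partition the live rounds up to $t$. Consider one such phase $I$, with its own $o$ and $D$. By convexity of $F_I(w)-w^\top S_Iw$, (C.2) and Lemma 2(a),

$$\tfrac1d\operatorname{tr}(D^\top S_ID)\le\mathbb E_\zeta F_I(o+D\zeta)-F_I(o)\le2G.$$

The set $P_G$ only shrinks, so any $w,w'$ in its current version lie in $o+\rho D\mathbb B$. Therefore $(w-w')^\top S_I(w-w')\le8d\rho^2G$.

At most $NH$ rounds are not live. Each satisfies $\frac14(w-w')^\top S_\tau(w-w')\le\frac12(f_\tau(w)+f_\tau(w'))-f_\tau(\frac{w+w'}2)\le1$. Summing over the phases and these rounds gives

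$$\lambda_{\min}(S_{1:t})\|w-w'\|^2\le8d\rho^2NG+4NH.$$

Now apply (3.3). □

### C.4. Proof of Theorem 2

Work on the event of Lemma 2, and let $r_{\max}$ be the final value of $r$.

**The regret is $\widetilde{\mathcal O}(r_{\max})$.** If $\Lambda r_{\max}>T$, this is trivial. Otherwise the top level, which exceeds $4T$, is always active. It is never cut, because its estimates at points of $\mathcal W$ are at most $2T+G/8<G$. Its set therefore stays equal to $\mathcal W$.

Let $\Gamma$ be the largest level from which $w^\star$ is ever removed, with $\Gamma=0$ if there is none. A completed phase consists of the live rounds of whole epochs. Use Lemma 3(i) on a phase of level $\Gamma$, and Lemma 2(a) on all other epochs. This gives

$$\sum_{t\text{ live}}\big(g_t^J(\vec w_t^{\,J})-h_t(w^\star)\big)\le NC_*r_{\max}-\Gamma/2. \tag{C.3}$$

In a given epoch, let $G^\star$ be the smallest active level with $w^\star\in\bigcap_{G\ge G^\star}P_G$. Then $G^\star\le\max\{\Lambda r,2\Gamma\}$. Also $G_0\le G^\star$, so both $\bar w$ and $w^\star$ lie in $P_{G^\star}$. By (3.3) and (3.4), the penalty charged to $w^\star$ in this epoch is at most $nb_0b^{-p}\delta_{G^\star}^p\le G^\star/(4N)$. Summing over the epochs,

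$$\sum_{t\text{ live}}\big(h_t(w^\star)-f_t(w^\star)\big)\le\Lambda r_{\max}/4+\Gamma/2. \tag{C.4}$$

Finally, Lemma 2(c), Lemma 3(ii) and $2G\pi_G=\Lambda r$ give

$$\sum_{t\text{ live}}\big(f_t(\vec w_t)-g_t^J(\vec w_t^{\,J})\big)\le N\big(C_*+(\log_2T+4)\Lambda\big)r_{\max}. \tag{C.5}$$

When we add (C.3)–(C.5), the terms in $\Gamma$ cancel. The rounds that are not live contribute at most $NH$.

**The size of $r_{\max}$.** Initially $r=\widetilde{\mathcal O}(\sqrt T)$. Suppose $r$ is doubled at the start of round $t+1$, so that (3.4) fails for some $G\ge\Lambda r$. If $n=r$, then $b=r$ and the left side of (3.4) is at most $b_0\le r\le G/(4N)$, a contradiction. Hence $n=\bar t>r$, so $t\ge1$ and $n\le2t$. The failure of (3.4) then reads

$$G\le\widetilde{\mathcal O}\big(t^{1+p}r^{-2p}\delta_G^p\big).$$

Using $\delta_G\le1$ and $G\ge r$ gives $r^{1+2p}\le\widetilde{\mathcal O}(t^{1+p})$. Using Lemma 3(iii) and $G^{1-p/2}\ge r^{1-p/2}$ gives

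$$r^{1+3p/2}\le\widetilde{\mathcal O}\big(t^{1+p}\lambda_{\min}(S_{1:t})^{-p/2}\big).$$

Together these say that $r\le\widetilde{\mathcal O}(\Phi_p(t,\lambda_{\min}(S_{1:t})))$ whenever $r$ is doubled. □

## D. Omitted Proofs of Section 3.3

### D.1. Proof of Theorem 3

The bound for fixed disturbances follows from Lemma 1, Theorem 2 and (2.1). Under Assumption 2, it suffices to show that with probability at least $1-1/T$,

$$s_t\ge\tfrac\varsigma2a_t-\widetilde{\mathcal O}(1)\quad\text{for all }t\le T. \tag{D.1}$$

Indeed, (D.1) gives $1+a_t\le\widetilde{\mathcal O}(1+s_t)$. Then (2.1) lets us replace $s_t$ by $a_t$ and, since $a_T\le T$, drop the term $\sqrt T$.

We adapt the excitation argument of Simchowitz et al. (2020). Fix $M$ with $\|M\|_{\rm F}=1$, and let $X_t=\mathbf u_t(M)^\top R_t\mathbf u_t(M)$. Then $X_t\in[0,x]$ for some $x=\widetilde{\mathcal O}(1)$, and $X_t$ is measurable with respect to $\mathcal G_t=\sigma(\mathbf e_{\le t},\boldsymbol\xi_{<t})$.

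Let $t>m$, $0\le k<m$ and $\mathbf a\in\mathbb R^{d_{\mathbf u}}$. In $\mathbf a^\top\mathbf u_t(M)$, the coefficient of $\mathbf e_{t-k}$ is $\mathbf a^\top M^{[k]}$. The coefficient of $\boldsymbol\xi_{t-1-k}$ is $\mathbf b_k=\sum_{i\le k}\mathbf a^\top M^{[i]}CA^{k-i}$. With $\mathbf b_{-1}=0$ we have $\mathbf b_k-\mathbf b_{k-1}A=\mathbf a^\top M^{[k]}C$, so

$$(1+\|A\|_{\rm op})^2\sum_k\|\mathbf b_k\|^2\ge\lambda_{\min}(CC^\top)\sum_k\|\mathbf a^\top M^{[k]}\|^2.$$

These disturbances are independent of each other and of $\mathcal G_{t-m}$. Thus the conditional variance of $\mathbf a^\top\mathbf u_t(M)$ is at least $\varsigma\sum_k\|\mathbf a^\top M^{[k]}\|^2$. Summing over the rows of $R_\tau^{1/2}$ and over time gives

$$\sum_{m<\tau\le t}\mathbb E[X_\tau\mid\mathcal G_{\tau-m}]\ge\varsigma\sum_{m<\tau\le t}\sum_k\operatorname{tr}\big(M^{[k]\top}R_\tau M^{[k]}\big)\ge\varsigma(a_t-m).$$

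Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\big(\frac1x\sum_\tau(\frac12\mathbb E[X_\tau\mid\mathcal G_{\tau-m}]-X_\tau)\big)$ is a supermartingale along each residue class modulo $m$. Hence $X_{1:t}\ge\frac\varsigma2(a_t-m)-mx\ln(m/\delta)$ with probability at least $1-\delta$. Take a union bound over $t$ and a $1/T$-net of the unit sphere of size at most $(3T)^d$. The quadratic form $X_{1:t}$ has norm at most $xT$, so passing from the net to the sphere costs at most $2x$. This proves (D.1). □

### D.2. Proof of Theorem 4

Notation in this subsection is local. Let $n$ maximize $\Phi_p(n,a_n)$, and let $\mathbf q$ be a unit vector with $\mathbf q^\top R_{1:n}\mathbf q=a_n$. Put $\alpha_t=\lambda_{\min}(R_t)$ and $\alpha_{T+1}=0$, so that $\alpha_{1:n}\le a_n\le n$. Let $\kappa\in(\frac19,\frac18)$ solve $8\kappa=\operatorname{sech}^2\kappa$. For a large universal constant $C_1$, set

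$$\ell=1+\log_2T,\qquad L=\frac{\Phi_p(n,1+a_n)}{C_1\ell^2},\qquad\delta^2=\min\Big\{1,\frac L{1+a_n}\Big\},\qquad h=\frac{4L}{n\kappa^2\delta^2}\le\frac8{\kappa^2}.$$

**The system.** The state is scalar, with $x_{t+1}=\mathbf q^\top\mathbf u_t$ and no process noise. The observation is

$$\mathbf y_t=(x_t,0,0)+(\epsilon_t\epsilon_t',\ \epsilon_t,\ \epsilon_t'),$$

where $\epsilon_t,\epsilon_t'$ are independent uniform signs. The observation noise has identity covariance. Write $v_t=\epsilon_t\mathbf q^\top\mathbf u_t$, with $v_0=0$, and $w_t=v_t-\frac12$.

**The costs.** Draw a uniform sign $\sigma$. The comparator plays $\mathbf u_t=v^\star\epsilon_t\mathbf q$ with $v^\star=\frac12+\sigma\kappa\delta$, which is a policy in $\mathcal M$. Let $\nu_t=\frac12$ for $t\le n$ and $\nu_t=v^\star$ for $t>n$.

Following Dekel et al. (2014), let $t^-$ be $t$ minus the largest power of two dividing $t$. Put $Z_0=0$ and $Z_t=Z_{t^-}+N_t$, where the $N_t$ are independent centered Gaussians with standard deviation $1/(4\ell)$. Each $Z_t$ is a sum of at most $\ell$ of them, so $\Pr(\max_{t\le n}|Z_t|>1)\le2Te^{-8\ell}<0.01$. Let $\bar Z_t$ be $Z_t$ clipped to $[-1,1]$.

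For $\mathbf y=(y_0,y_1,y_2)$, $u=\mathbf q^\top\mathbf u$ and $z=u-y_1/2$, define

$$\begin{aligned}
c_t^{\rm cur}&=2(\mathbf u-\nu_ty_1\mathbf q)^\top R_t(\mathbf u-\nu_ty_1\mathbf q)+y_1^2+\alpha_t\|\mathbf y\|^2+\alpha_{t+1}(u-2\nu_ty_1)^2,\\
c^{\rm mov}&=\sum_{i,j,k\in\{\pm1\}}\big(k(y_0-ij)-iu-2(2-iy_1-jy_2)\big)_+^p,\\
c^{\rm sig}&=h\Big(z^2+y_1^2-\frac{\sigma\delta^2}4\sin\frac{\pi y_1}2\,\tanh\frac z\delta\Big),\\
c_t&=c_t^{\rm cur}+\mathbb 1\{t\le n\}\big(c^{\rm mov}+c^{\rm sig}+1+\bar Z_t\big).
\end{aligned}$$

These costs are independent of the disturbances. Since $2\nu_t^2\le1$ and $R_t\preceq I$, the quadratic form $c_t^{\rm cur}-\mathbf u^\top R_t\mathbf u-\alpha_t\|\mathbf y\|^2$ is nonnegative, and hence convex. The term $c^{\rm mov}$ is convex with $(p-1)$-Hölder subgradients. In the variables $(y_1,z)$, the Hessian of $\delta^2\sin(\pi y_1/2)\tanh(z/\delta)$ has norm at most $\pi^2/4+\pi/2<8$. So $c^{\rm sig}$ is convex and $\mathcal O(1)$-smooth, with minimum zero at the origin. All requirements on the costs are met.

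**Decomposing the regret.** We compare the three terms with their values under the comparator.

For any controller, $\mathbb E\|\mathbf y_t\|^2=\mathbb Ev_{t-1}^2+3$. Also $(v-2\nu)^2+v^2=2(v-\nu)^2+2\nu^2$. Up to a constant that does not depend on the controller, the expected sum of $c_t^{\rm cur}$ is therefore

$$2\,\mathbb E\sum_t\Big[(\epsilon_t\mathbf u_t-\nu_t\mathbf q)^\top R_t(\epsilon_t\mathbf u_t-\nu_t\mathbf q)+\alpha_{t+1}(v_t-\nu_t)^2\Big].$$

This is nonnegative for the learner. For the comparator it is at most $4(1+a_n)\kappa^2\delta^2\le L/16$.

In $c^{\rm mov}$, the terms with $(i,j)=(\epsilon_t,\epsilon_t')$ are $(\pm v_{t-1}-v_t)_+^p$. So the learner pays at least $(w_{t-1}-w_t)_+^p$. For the comparator these two terms vanish. So do the others, whose arguments are at most $1+2+1-4=0$.

Along any trajectory, $c^{\rm sig}=h\big(w_t^2+1-\frac{\sigma\delta^2}4\tanh\frac{w_t}\delta\big)$. This function of $w_t$ is $h$-strongly convex and is minimized at $\sigma\kappa\delta$, the comparator's value. Altogether,

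$$\mathbb E[\mathrm{Reg}_T^{\rm C}]\ge\mathbb E\mathcal L_\sigma-\frac L{16},\qquad\mathcal L_\sigma\triangleq\frac h2\sum_{t=1}^n(w_t-\sigma\kappa\delta)^2+\sum_{t=2}^n(w_{t-1}-w_t)_+^p. \tag{D.2}$$

Since $\mathcal L_++\mathcal L_-\ge hn\kappa^2\delta^2=4L$, the events $\mathcal E_\pm=\{\mathcal L_\pm\le L\}$ are disjoint.

**The information about $\sigma$.** Consider the first $n$ rounds with $Z_t$ in place of $\bar Z_t$. This changes probabilities by at most $0.01$. Stop the game, before giving feedback, as soon as the second sum in $\mathcal L_\sigma$ exceeds $L$. The stopped transcript determines both $\mathcal E_+$ and $\mathcal E_-$.

Put $\chi_t=\tanh(w_t/\delta)$ for $t\ge1$, and $\chi_0=0$. After subtracting known terms, the feedback in round $t$ is $Z_t-\sigma h\delta^2\chi_t/4$. Its difference from the feedback in round $t^-$ is $N_t-\sigma h\delta^2(\chi_t-\chi_{t^-})/4$, where the feedback in round 0 is taken to be zero. By the chain rule, the divergence between the stopped transcripts under $\sigma=+1$ and $\sigma=-1$ is

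$$\mathrm{KL}=2\ell^2h^2\delta^4\,\mathbb E_+\sum_t(\chi_t-\chi_{t^-})^2,$$

where the sum runs over the rounds with feedback.

Each step $(s-1,s]$ lies in at most $\ell$ intervals $(t^-,t]$, one for each dyadic length. So the sum is at most $2\ell\sum_t|\chi_t-\chi_{t-1}|$. Because $\tanh$ is increasing, 1-Lipschitz and bounded by one, Hölder's inequality and the stopping rule give

$$\sum_t|\chi_t-\chi_{t-1}|\le3+\frac2\delta\sum_{t\ge2}(w_{t-1}-w_t)_+\le3+\frac{2n}\delta\Big(\frac Ln\Big)^{1/p}.$$

Substituting $h\delta^2=4L/(n\kappa^2)$ and the value of $\delta$ yields

$$\mathrm{KL}\le\mathcal O(\ell^3)\left(\frac{L^2}{n^2}+\frac{L^{2+1/p}}{n^{1+1/p}}+\frac{L^{3/2+1/p}\sqrt{1+a_n}}{n^{1+1/p}}\right).$$

The last two fractions are powers, with exponents at least 2, of the ratios of $L$ to the two entries of $\Phi_p(n,1+a_n)$. Hence each of the three fractions is at most $(C_1\ell^2)^{-2}$, and $\mathrm{KL}\le1/8$ for large $C_1$.

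By Pinsker's inequality, $\Pr_+(\mathcal E_+)+\Pr_-(\mathcal E_-)\le1+\frac14+0.02<\frac32$ in the original game. Thus $\mathbb E\mathcal L_\sigma\ge L/4$, and (D.2) gives expected regret at least $L/8$. Some realization of $(\sigma,Z)$ attains this value, and (2.1) completes the proof. □

### D.3. Comparison with (1.2) and Proofs of Corollaries 1–3

*Comparison.* Fix $t\le T$ and put $\lambda=\lambda_{1:T-1}$. The expression in braces in (1.2) is at least $1+\lambda+(t-1)(\alpha_{1:t}+\lambda_0+\lambda)^{-1/k}$. Up to a factor depending on $\lambda_0=\widetilde{\mathcal O}(1)$, this is at least

$$\min\{t^{k/(k+1)},\ t(1+\alpha_{1:t})^{-1/k}\}.$$

Since $\alpha_{1:t}\le t$, this minimum is at least a constant times $\Phi_p(t,\alpha_{1:t})\ge\Phi_p(t,a_t)$, for both $(p,k)=(1,3)$ and $(p,k)=(2,2)$.

*Proof of Corollary 1.* For $t\le2K$, use the first entry of $\Phi_p$. For $t>2K$, use the second entry and $a_t\ge\alpha t/2$. If the first $K$ rounds are flat, then $a_K=0$, and Theorem 4 shows that the exponents of $K$ are sharp. □

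*Proof of Corollary 2.* We have $t^{1-\gamma}\le a_t\le t^{1-\gamma}(1+\ln t)$. Substitute these bounds into Theorems 3 and 4. □

*Proof of Corollary 3.* Here $a_t=\lfloor t/d_{\mathbf u}\rfloor$, so $1+a_t\ge t/d_{\mathbf u}$. Apply Theorem 3 and (2.1). □
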